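# Exact Minimization of Polyhedral Sums by Incremental Bundle Methods: Nearly Linear versus Quadratic Cost in the Number of Sub-functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental bundle methods minimize a sum of convex sub-functions while skipping some of the evaluations. We determine how much skipping can save when the sub-functions are polyhedral and an exact solution is required. The objective is the sum of a known convex function with bounded domain in $\mathbb R^N$ and $m$ unknown sub-functions with arbitrary real coefficients. Sub-function $i$ has at most $M_i$ affine pieces, and an oracle returns an active one at cost $c_i$.

We give a deterministic method that finds an exact minimizer at total oracle cost $\mathrm{poly}(N,\log\sum_i M_i)\sum_i c_iM_i$. No deterministic method can guarantee less than $\sum_i c_i(M_i-1)$. For bounded mixed-binary linear sub-problems with at most $s$ variables, whose solvers report their solutions, the method makes $m\cdot\mathrm{poly}(N,s,\log m)$ calls.

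We also construct instances with $N$ and all $M_i$ of order $\log^2m$ on which every method that evaluates all sub-functions at each iteration needs $m^2$ calls, even if it is disaggregate and randomized. On these instances our method makes $m\cdot\mathrm{polylog}(m)$ calls. Only oracle cost is counted: the work of our method between calls is not polynomial in $N$.

**Keywords:** Non-smooth optimization, Incremental methods, Price decomposition, Oracle complexity

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^N}\ f^0(x)+\sum_{i=1}^m f^i(x). \tag{1}$$

The function $f^0$ is known explicitly. It is proper, convex and lower semicontinuous, with bounded domain. Each sub-function $f^i$ is a maximum of at most $M_i$ unknown affine functions, called pieces, and each evaluation of $f^i$ costs $c_i>0$. We set $M:=\sum_iM_i$.

When evaluations dominate the computing time, Emiel and Sagastizábal [1] proposed to omit some of them and to use cutting-planes models in their place. They proved convergence up to the errors so introduced, and saved a quarter of the computing time on a generation planning problem. They closed by asking whether the algorithm itself can make these errors disappear, and conjectured that it can for polyhedral functions.

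Making the errors disappear is easy if nothing is skipped. The disaggregate version of Kelley's method [2, 3] minimizes the sum of the models and evaluates every sub-function at the result. Each iteration but the last discovers a piece, so $O(mM)$ calls suffice. This bound is quadratic in $m$, because a full pass may be spent to discover one piece. The question behind [1] is whether skipping avoids this waste *with no loss of accuracy*. We prove that it does, and that skipping is necessary.

- **Skipping gives a nearly linear cost** (Theorem 1). A deterministic incremental method solves (1) exactly at cost $O(N^{20}\log^8(M+1))\sum_ic_iM_i$, when the oracles return active pieces. At the returned point every model is exact. A similar bound holds for mixed-binary linear sub-problems with exponentially many pieces, if their solutions are reported.
- **Without skipping the cost is quadratic** (Theorem 2). There are instances with $N,M_i=O(\log^2m)$ that require $m$ successive rounds of evaluations.

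The worst-case gain from skipping is therefore a factor $m$, up to a polynomial in $N$ and $\log M$. Our method differs from the proximal algorithms of [1], and we make no claim about the conjecture for those particular algorithms.

Incremental and asynchronous bundle methods were further developed in [4, 5], with asymptotic convergence results. We borrow from [4] the use of upper models. Polynomial bounds for high accuracy are classical [6], but they depend on the numerical data. The incremental method of [7] makes $\tilde O(\sum_id_i\log(1/\epsilon))$ calls to reach accuracy $\epsilon$ when $f^i$ depends on $d_i$ coordinates. The method of [8] solves linear programs exactly with a number of separation calls that grows with the logarithm of a condition number. Such logarithms are unbounded over the instances of (1) of a given size. Multidimensional search [9, 10] removes the dependence on the data, and in [11] it gives a bound nearly linear in the number of blocks of a structured linear program. However, its overhead is exponential in $N$, and it simulates the block solvers from the inside. We know of no earlier bound that is at once independent of the data, polynomial in $N$ and subquadratic in $m$.

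Our method applies Clarkson's reweighting technique [12] to the vertices of the current models. The usual $\epsilon$-net argument [13] fails here, because the evaluations change the function for which the net was chosen. The main new ingredient is Lemma 2, which gives a net that survives this change. One step of its proof is a committee argument from voting theory [14, 15]. The lower bound hides information behind "walls", in the spirit of [16, 17]. What is new there is the reuse of coordinates, which lets a chain of length $m$ fit in dimension $O(\log^2m)$.

Section 2 recalls the motivating application, and Section 3 introduces the models. Section 4 shows how to choose the evaluation points. The method and its analysis are in Section 5, and the lower bounds are in Section 6.

## 2 Motivation: price decomposition with many units

Suppose $m$ generation units are coupled by $N$ demand constraints. Relaxing these constraints with prices $x$ gives a dual problem of the form (1), with

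$$f^i(x)=\max\left\{\langle \gamma^i,p\rangle+\langle A^ip,x\rangle:\ B^ip=b^i,\ p\in\mathbb R^{s_i}_+,\ p_j\in\{0,1\}\text{ for }j\in J_i\right\}. \tag{2}$$

We assume that each feasible set is nonempty and bounded. The function $f^0$ collects the demand term, bounds on the prices, and any units whose sub-functions are available in closed form. The size of the price bounds plays no role in our estimates.

The costs $c_i$ may differ by orders of magnitude, as they do for the nuclear and classical thermal plants in [1]. We therefore want a bound that charges each unit for its own complexity only.

## 3 Lower and upper models

For $J\subset\{1,\dots,m\}$ we write $f^J:=\sum_{i\in J}f^i$ and $c(J):=\sum_{i\in J}c_i$. The same convention applies to the other families of functions below.

We keep a lower model $\check f^i$ of each sub-function, initialized by one call. Later, when $f^i$ is evaluated at $x$, the model is left unchanged if $f^i(x)=\check f^i(x)$. Otherwise it is *corrected*.

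**Assumption 1.** *At all times $\check f^i\le f^i$, and $\check f^i$ is a known maximum of at most $M_i$ affine functions. Corrections never decrease $\check f^i$. There are at most $\beta_i-1$ of them, where $1\le\beta_i\le M_i$. The number $M=\sum_i M_i$ is known.*

We have two cases in mind.

**The cutting-planes model.** The oracle returns a piece that is active at $x$, and $\check f^i$ is the maximum of the stored pieces. A correction stores a new piece, so Assumption 1 holds with $\beta_i=M_i$.

**The affine-hull model.** Consider (2), with only $s_i$ and $J_i$ known. Suppose the oracle returns an optimal $p$, together with $\langle\gamma^i,p\rangle$ and $A^ip$. Let $\mathcal A$ be the affine hull of the stored solutions. Both linear maps are known on $\mathcal A$, and $B^ip=b^i$ holds there. Replacing these equations in (2) by $p\in\mathcal A$ thus gives a known minorant $\check f^i$.

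For each value of the binary variables, a vertex of the resulting polytope is determined by its support. Hence the model has at most $2^{s_i}$ pieces. If $f^i(x)>\check f^i(x)$, the returned solution lies outside $\mathcal A$, and storing it raises $\dim\mathcal A$. Assumption 1 holds with $M_i=2^{s_i}$ and $\beta_i=s_i+1$.

We also need upper models. Fix a simplex $Q$ whose interior contains the domain of $f^0$. Let $R\subset Q$ be a finite set containing the vertices of $Q$. For a finite convex function $\Phi$, define on $Q$

$$\hat\Phi(x):=\min\Big\{\sum_{v\in R}\lambda_v\Phi(v):\ \sum_{v\in R}\lambda_vv=x,\ \sum_{v\in R}\lambda_v=1,\ \lambda\ge0\Big\}, \tag{3}$$

with $\hat\Phi=+\infty$ outside $Q$. This function is convex and polyhedral, and it equals $\Phi$ on $R$. It majorizes every convex function that equals $\Phi$ on $R$.

A *linearization* of a convex function at $y$ is an affine minorant that is exact at $y$.

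## 4 Choosing where to evaluate

### 4.1 Cells, vertices and parameters

Fix a nonempty set $I\subset\{1,\dots,m\}$, and let $\Phi^i$, $i\in I$, be copies of the lower models at some moment. Consider the hyperplanes on which two pieces of the same $\Phi^i$ coincide. There are $h\le M(M-1)/2$ of them.

Let $\mathcal C$ be the set of closed full-dimensional cells of this arrangement. Let $\mathcal V$ be the set of all vertices of the polytopes $\sigma\cap Q$, $\sigma\in\mathcal C$. It contains the vertices of $Q$. We have $|\mathcal C|\le(h+1)^N$ and $|\mathcal V|\le\binom{h+N+1}{N}\le(h+2)^N$, so

$$|\mathcal C|,\ |\mathcal V|\le2^\Lambda,\qquad\text{where }\Lambda:=\lceil2N\log_2(M+1)\rceil\ge2 .$$

On a cell $\sigma$, each $\Phi^i$ equals one of its pieces, denoted by $\ell^i_\sigma$. Hence $\Phi^J=\max_\sigma\ell^J_\sigma$ for all $J\subset I$. The corresponding linearization errors are

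$$e^i(\sigma,u):=\Phi^i(u)-\ell^i_\sigma(u)\ge0,\qquad \sigma\in\mathcal C,\ u\in\mathcal V.$$

Set $\eta:=1/(9(N+1))$. We use the $\epsilon$-net theorem [13] in the following form. There is an integer $n_0=O(N^2\log(N+1))$ such that, for any finitely supported probability measure on $\mathbb R^{N+1}$, some set of at most $n_0$ points of the support meets every open half-space of measure greater than $\eta$.

The remaining parameters are

$$T:=2(N+1)\Lambda,\qquad n:=9Tn_0+N+1,\qquad \varepsilon:=\frac1{8T},$$

$$\theta:=\frac{\varepsilon}{4(N+1)},\qquad\kappa:=\frac{\eta\varepsilon\theta}{2n},\qquad\delta:=\frac{\varepsilon\kappa}{16\Lambda}.$$

### 4.2 A net that survives corrections

The first lemma is a simple variant of the results in [14, 15]. One may think of the vertices as voters who rank the cells.

**Lemma 1.** *Let $\mu$ be a probability measure on $\mathcal V$, and let $\tau:\mathcal C\times\mathcal V\to\mathbb R$. There is a nonempty set $\mathcal B\subset\mathcal C$ with $|\mathcal B|\le9T$ such that*

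$$\mu\Big\{u:\ \tau(\sigma,u)<\min_{\sigma'\in\mathcal B}\tau(\sigma',u)\Big\}\le\eta\qquad\text{for all }\sigma\in\mathcal C. \tag{4}$$

*Proof.* Start with $\mathcal B$ empty. Let $\mathcal C'$ be the set of cells for which the inequality in (4) currently fails, and let $q:=2/\eta=18(N+1)$. Draw $\sigma,\sigma_1,\dots,\sigma_q$ independently and uniformly from $\mathcal C'$.

For each $u$, by symmetry, $\tau(\sigma,u)<\min_j\tau(\sigma_j,u)$ has probability at most $1/(q+1)<\eta/2$. By Markov's inequality, the set of such $u$ has measure greater than $\eta$ with probability less than $1/2$. So adding suitable $\sigma_1,\dots,\sigma_q$ to $\mathcal B$ leaves fewer than $|\mathcal C'|/2$ failing cells. After at most $\Lambda$ repetitions none is left, and $q\Lambda=9T$. □

The next lemma provides a set $R$ of evaluation points and a cheap set $E$ of sub-functions that will be treated exactly. The set $D$ stands for the sub-functions whose models turn out to be wrong. It may depend on $R$ and $E$ in any way.

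**Lemma 2.** *Let $\mu$ be a probability measure on $\mathcal V$. There are a set $R\subset\mathcal V$ containing the vertices of $Q$, and a set $E\subset I$, with*

$$|R|\le n,\qquad c(E)+\delta c(I)\le\frac{c(I)}{2T},$$

*that have the following property. Let $D\subset I$ satisfy $c(D)\le\delta c(I)$, and put $A:=I\setminus(E\cup D)$. Let $a$ be an affine function with $a\le\Phi^A$ on $R$, and let $b$ be a linearization of $\Phi^{E\setminus D}$ at some point. Then*

$$\mu\big\{u:\ \Phi^{I\setminus D}(u)<a(u)+b(u)\big\}\le3\eta. \tag{5}$$

*Proof.* Normalize $c(I)=1$. Let $L:=\{i\in I:c_i\le\delta\}$. Every admissible $D$ is contained in $L$.

*Step 1: truncating the errors.* For each pair $(\sigma,u)$, let $\tau(\sigma,u)$ be the largest $\tau\ge0$ such that

$$\sum_{i\in L}\min\{e^i(\sigma,u),c_i\tau\}-\kappa\tau\ge0 .$$

It exists, because the left-hand side is continuous, vanishes at $0$ and tends to $-\infty$. Define

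$$\bar e^i(\sigma,u):=\begin{cases}\min\{e^i(\sigma,u),\,c_i\tau(\sigma,u)\}&\text{if }i\in L,\\ e^i(\sigma,u)&\text{otherwise.}\end{cases}$$

At $\tau(\sigma,u)$ the piecewise linear left-hand side is zero and has a negative right derivative. Therefore

$$\sum_{i\in L}\bar e^i(\sigma,u)=\kappa\tau(\sigma,u),\qquad c\big(\{i:\bar e^i(\sigma,u)<e^i(\sigma,u)\}\big)<\kappa. \tag{6}$$

*Step 2: reference cells.* Apply Lemma 1 to this function $\tau$. For each $u$, choose $\sigma(u)\in\mathcal B$ minimizing $\tau(\cdot,u)$ over $\mathcal B$. We write $\tau(u)$, $e^i(u)$ and $\bar e^i(u)$ for the values at $(\sigma(u),u)$.

*Step 3: a reserve.* We claim that some $P\subset L$ satisfies $c(P)\le2\varepsilon$ and

$$\sum_{i\in P}\bar e^i(\sigma,u)\ge\tfrac12\varepsilon\kappa\,\tau(\sigma,u)\qquad\text{for all }(\sigma,u)\in\mathcal C\times\mathcal V. \tag{7}$$

Put each $i\in L$ in $P$ independently with probability $\varepsilon$. Pairs with $\tau(\sigma,u)=0$ satisfy (7) trivially. For any other pair, the sum divided by $\tau(\sigma,u)$ has independent terms in $[0,\delta]$, and its mean is $\varepsilon\kappa$ by (6). By Chernoff's bound, it falls below half its mean with probability at most $\exp(-\varepsilon\kappa/(8\delta))=\exp(-2\Lambda)$.

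So (7) fails with probability at most $4^\Lambda\exp(-2\Lambda)<0.3$. By Markov's inequality, $c(P)>2\varepsilon$ has probability at most $1/2$. The claim follows.

*Step 4: influential sub-functions.* For $i\in L$, let

$$\nu_i:=\sum_{u:\,\tau(u)>0}\mu(u)\,\frac{\bar e^i(u)}{\kappa\tau(u)} .$$

By (6), $\sum_{i\in L}\nu_i\le1$. Hence the set $H:=\{i\in L:\nu_i>c_i/\varepsilon\}$ has $c(H)\le\varepsilon$.

*Step 5: the net.* Put $I_0:=I\setminus(P\cup H)$ and $\Psi(u):=\sum_{i\in I_0}\bar e^i(u)$. Partition $\mathcal V$ into at most $9T$ classes according to $\sigma(u)$. In each class of positive measure, apply the $\epsilon$-net theorem to the points $(u,\Psi(u))$, with the conditional measure. Let $R$ consist of the selected vertices and the vertices of $Q$. Then $|R|\le n$.

Let $O$ be the set of those $i$ with $\bar e^i(v)<e^i(v)$ for some $v\in R$. Then $O\subset L$, and $c(O)\le n\kappa$ by (6). We define $E:=P\cup H\cup O$. As required,

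$$c(E)+\delta\le3\varepsilon+2n\kappa\le4\varepsilon=\frac1{2T}.$$

*Step 6: proof of (5).* Let $D$, $a$ and $b$ be as in the statement. Put $Z:=I_0\cap(O\cup D)$, so that $I_0$ is the disjoint union of $A$ and $Z$. We prove three inequalities, each valid outside a set of measure at most $\eta$.

First, $A$ is disjoint from $O$. Hence, for $v\in R$,

$$a(v)-\ell^A_{\sigma(v)}(v)\le\sum_{i\in A}e^i(v)=\sum_{i\in A}\bar e^i(v)\le\Psi(v).$$

Within one class, the reverse strict inequality defines an open half-space in the variables $(u,\Psi(u))$. This half-space misses the net, so its conditional measure is at most $\eta$. Thus $a(u)-\ell^A_{\sigma(u)}(u)\le\Psi(u)$ outside a set of measure at most $\eta$. Since $\bar e^i\le e^i$, for these $u$ we obtain

$$a(u)\le\Phi^A(u)+\sum_{i\in Z}\bar e^i(u). \tag{8}$$

Second, $Z\subset L\setminus H$. So $\sum_{i\in Z}\nu_i\le c(Z)/\varepsilon\le2n\kappa/\varepsilon=\eta\theta$. By Markov's inequality, outside a set of measure at most $\eta$,

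$$\sum_{i\in Z}\bar e^i(u)\le\theta\kappa\tau(u). \tag{9}$$

When $\tau(u)=0$, both sides vanish.

Third, by Carathéodory's theorem, $b$ is a convex combination of at most $N+1$ of the minorants $\ell^{E\setminus D}_\sigma$. Let $\sigma^*$ be a cell whose coefficient is at least $1/(N+1)$. By (7) and $c(D)\le\delta\le\varepsilon\kappa/4$, for every $u$,

$$\Phi^{E\setminus D}(u)-b(u)\ge\frac1{N+1}\sum_{i\in P\setminus D}\bar e^i(\sigma^*,u)\ge\frac{\varepsilon\kappa/2-\delta}{N+1}\,\tau(\sigma^*,u)\ge\theta\kappa\,\tau(\sigma^*,u).$$

By (4), outside a set of measure at most $\eta$ this gives

$$b(u)\le\Phi^{E\setminus D}(u)-\theta\kappa\tau(u). \tag{10}$$

Wherever (8), (9) and (10) all hold, $a(u)+b(u)\le\Phi^{I\setminus D}(u)$. □

## 5 Incremental bundle method with exact termination

### 5.1 The algorithm

The method is recursive. Its arguments are a set $I$ of sub-functions and a known lower semicontinuous convex function $\varphi$ with the same domain as $f^0$. All sub-functions outside $I$ are skipped during the call. The call returns a point $\bar y$ such that, for the models available at that moment,

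$$(\varphi+f^I)(\bar y)=\min\,(\varphi+\check f^I). \tag{11}$$

Since the models are minorants, (11) implies that $\bar y$ minimizes both $\varphi+f^I$ and $\varphi+\check f^I$. It also implies $\check f^i(\bar y)=f^i(\bar y)$ for all $i\in I$. The lower models are shared by all calls, and the other variables are local.

**Algorithm 1.** *(procedure $\mathrm{Solve}(\varphi,I)$)*

1. ***Initialization:*** If $I=\emptyset$, return a minimizer of $\varphi$.

2. ***New phase:*** Set $\Phi^i:=\check f^i$ for $i\in I$, and build $\mathcal V$. Give each vertex weight $1$, and set $\bar U:=+\infty$. From now on, $D$ denotes the current set of those $i\in I$ whose models have been corrected in this phase, including within recursive calls.

3. ***Oracle:*** Apply Lemma 2 to the normalized weights to obtain $R$ and $E$. Evaluate every $f^i$, $i\in I$, at every point of $R$. If $c(D)>\delta c(I)$, go to 2.

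4. ***New candidate:*** Set $S:=E\cup D$ and $A:=I\setminus S$. Let $\hat\Phi^A$ be the upper model (3) of the sum $\Phi^A$. Compute
$$y:=\mathrm{Solve}(\varphi+\hat\Phi^A,S),\qquad U:=(\varphi+\hat\Phi^A+\check f^S)(y).$$
If $U<\bar U$, set $(\bar y,\bar U):=(y,U)$.

5. ***Stopping test:*** If $\min(\varphi+\check f^I)\ge\bar U$, return $\bar y$.

6. ***Inaccuracy management:*** If $c(D)>\delta c(I)$, go to 2.

7. ***Update:*** Choose linearizations $a$ of $\hat\Phi^A$ and $b$ of $\Phi^{E\setminus D}$ at $y$ such that
$$\varphi+\check f^D+a+b\ge U\quad\text{on }\mathbb R^N. \tag{12}$$
Double the weight of every $u\in\mathcal V$ with $\Phi^{I\setminus D}(u)<a(u)+b(u)$. Go to 3.

### 5.2 Convergence analysis

By Lemma 2 and the test in Step 3, every recursive call satisfies

$$c(S)\le\frac{c(I)}{2T}. \tag{13}$$

We may therefore argue by induction on $|I|$, assuming that the recursive calls terminate and satisfy (11).

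**Proposition 1.** *Step 7 is well defined, and any returned point satisfies (11).*

*Proof.* The case $I=\emptyset$ is clear. In Step 4, the models indexed by $A$ have not been corrected, so $f^A=\Phi^A$ on $R$. Hence $f^A\le\hat\Phi^A$. The recursive call gives $\check f^S(y)=f^S(y)$, and so $U\ge(\varphi+f^I)(y)$. When the stopping test holds,

$$\min(\varphi+\check f^I)\ge\bar U\ge(\varphi+f^I)(\bar y)\ge\min(\varphi+\check f^I),$$

which is (11).

The recursive call corrects only models indexed by $S$. So $S=E\cup D$ still holds in Step 7, and $\check f^S=\check f^D+\Phi^{E\setminus D}$. Thus $y$ minimizes $(\varphi+\check f^D)+\hat\Phi^A+\Phi^{E\setminus D}$, with value $U$. The last two terms are finite and continuous near $y$, which lies in the interior of $Q$. The sum rule for subdifferentials gives linearizations that satisfy (12). □

**Proposition 2.** *In each phase, Step 3 is executed at most $T$ times.*

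*Proof.* Suppose that Step 7 is executed $T$ times in one phase. At each execution, $c(D)\le\delta c(I)$, $A=I\setminus(E\cup D)$, and $a\le\hat\Phi^A=\Phi^A$ on $R$. By (5), the total weight grows by a factor of at most $1+3\eta$. After the $T$-th execution it is therefore at most

$$2^\Lambda(1+3\eta)^T\le2^\Lambda\exp(2\Lambda/3)<2^{2\Lambda}. \tag{14}$$

Let $z$ minimize $\varphi+\check f^I$ at that moment. The stopping test has failed, so the minimal value is below all the $T$ values of $U$. The models never decrease. Hence, at each of the $T$ executions, with the data of that execution,

$$(\varphi+\check f^D+\Phi^{I\setminus D})(z)=(\varphi+\check f^I)(z)<U.$$

Together with (12), this gives $\Phi^{I\setminus D}(z)<a(z)+b(z)$.

Now $z$ belongs to some polytope $\sigma\cap Q$, on which all the $\Phi^i$ are affine. Write $z$, once and for all, as a convex combination of at most $N+1$ vertices of this polytope. At each execution, one of these vertices satisfies $\Phi^{I\setminus D}<a+b$ and has its weight doubled. So some vertex is doubled at least $T/(N+1)=2\Lambda$ times, contradicting (14). □

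Every phase but the last contains a correction, and there are finitely many corrections. So the call terminates, which completes the induction.

**Proposition 3.** *Let $c_{\min}:=\min_ic_i$, and suppose $c(I)<2^kc_{\min}$ for an integer $k\ge0$. Let $\Gamma$ be the sum of $c_i$ over all the corrections made during a call $\mathrm{Solve}(\varphi,I)$, where $i$ is the index of the corrected model. The evaluations in this call, recursion included, cost at most*

$$2Tn\Big(c(I)+\frac{k\,\Gamma}{\delta}\Big).$$

*Proof.* We use induction on $k$. There is nothing to prove if $I$ is empty, which covers $k=0$.

Let $p$ be the number of phases. Each phase but the last ends with $c(D)>\delta c(I)$, so $p\,c(I)\le c(I)+\Gamma/\delta$. By Proposition 2, the evaluations in Step 3 cost at most $pTn\,c(I)$.

There are at most $pT$ recursive calls. By (13), each has $c(S)<2^{k-1}c_{\min}$, and the values $c(S)$ add up to at most $p\,c(I)/2$. Their corrections contribute at most $\Gamma$ in total. Hence the total cost is at most

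$$pTn\,c(I)+2Tn\Big(\frac{p\,c(I)}2+\frac{(k-1)\Gamma}\delta\Big)\le2Tn\Big(c(I)+\frac{k\Gamma}\delta\Big).\qquad\square$$

**Theorem 1.** *Under Assumption 1, a deterministic method finds an exact solution $\bar y$ of (1) at total oracle cost*

$$O\big(N^{20}\log^8(M+1)\big)\sum_{i=1}^mc_i\beta_i ,$$

*with an absolute implied constant. At termination, $\bar y$ minimizes $f^0+\sum_i\check f^i$, and $\check f^i(\bar y)=f^i(\bar y)$ for every $i$.*

*Proof.* Replace each $c_i$ by $c_i+c_{\max}/M$, where $c_{\max}:=\max_ic_i$. Since $\sum_i\beta_i\le M$, this at most doubles $\sum_ic_i\beta_i$. For the new costs, $\sum_ic_i\le(m+1)M\,c_{\min}<(M+1)^2c_{\min}$.

Initialize the models and call $\mathrm{Solve}(f^0,\{1,\dots,m\})$. The properties of $\bar y$ follow from (11). Proposition 3 applies with $k=\lceil2\log_2(M+1)\rceil$ and $\Gamma\le\sum_ic_i(\beta_i-1)$. Finally,

$$T=O(N\Lambda),\qquad n=O(N^3\Lambda\log(N+1)),\qquad1/\delta=O(N^8\Lambda^5\log(N+1)).$$

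Hence $Tnk/\delta=O(N^{19}\log^2(N+1)\log^8(M+1))$. □

With the two models of Section 3, we obtain the following.

**Corollary 1.** *If the oracles return active pieces, (1) can be solved exactly at cost $O(N^{20}\log^8(M+1))\sum_ic_iM_i$. If the sub-functions have the form (2) with $s_i\le s$, and optimal solutions are reported, (1) can be solved exactly with $O(m\,s\,N^{20}(s+\log m)^8)$ calls.*

## 6 Lower bounds

### 6.1 The cost of the pieces is unavoidable

**Proposition 4.** *Let $N=1$, let $f^0$ be the indicator function of $[0,1]$, and let all $M_i\ge2$. For every deterministic method that solves all such problems exactly, there is an instance on which it evaluates each $f^i$ at least $M_i-1$ times.*

*Proof.* We answer the calls adaptively. We keep a closed interval $J\subset[0,1]$ of positive length. The current $f^i$ is the maximum of $0$ and some affine functions that are negative on $J$. Initially there are none.

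Suppose one of the first $M_i-2$ calls to $f^i$ is made at a point $x$ with $f^i(x)=0$. Shrink $J$ so that it avoids $x$. Add to $f^i$ a piece that is positive at $x$ and negative on $J$. By induction, $f^i$ is positive at its earlier evaluation points, so we can scale the new piece to lie below $f^i$ at all of them. Every call is then answered from the current $f^i$.

Suppose the method stops after at most $M_i-2$ calls to some $f^i$. Replace the piece $0$ of $f^i$ by $\omega|x-z|$, where $z\in J$ differs from the output and $\omega>0$ is small. All the answers remain valid, $f^i$ has at most $M_i$ pieces, and $z$ is the only minimizer. This is a contradiction. □

Thus, when all $M_i\ge2$, the first bound of Corollary 1 is optimal among deterministic methods for every choice of costs, up to the factor polynomial in $N$ and $\log M$.

### 6.2 Methods that do not skip

A *round* is a batch of calls whose indices and points are all fixed before any of its answers is used. Each answer is reported separately. An iteration of a classical bundle method, aggregate or disaggregate, is a round of $m$ calls.

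**Theorem 2.** *For every $m\ge2$ there is a finite family of instances of (1), with $N=O(\log^2m)$, $M_i\le6N$ and $f^0$ the indicator function of $[-1,1]^N$, with the following property. Any randomized method that uses at most $m-1$ rounds, of at most $m$ calls each, finds the minimizer of a uniformly random instance with probability at most $1/m$. Here the oracle returns the active piece with lexicographically smallest slope.*

*Proof.* Throughout, $\|\cdot\|$ is the maximum norm. The oracle's slope is the lexicographically smallest subgradient, so its answer depends only on the sub-function near the evaluation point.

*Gates.* Let $q:=\lceil3\log_2m\rceil$. Split $x$ into blocks $x^{[r]}\in\mathbb R^q$, for $r=0,\dots,\lfloor\log_2m\rfloor$. An instance is given by sign vectors $\xi_1,\dots,\xi_m\in\{-1,1\}^q$.

For $1\le t\le m$, let $2^{r(t)}$ be the largest power of two dividing $t$, and let $\rho_t:=(16q)^{-t}$. Define

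$$x_*^{[r]}:=\sum_{t:\,r(t)=r}\rho_t\xi_t,\qquad y_t(x):=x^{[r(t)]}-\sum_{t'<t,\ r(t')=r(t)}\rho_{t'}\xi_{t'},$$

$$F_t(x):=(q-1)\|y_t(x)\|,\qquad G_t(x):=\langle\xi_t,y_t(x)\rangle-\rho_t/2 .$$

Note that $\|x_*\|<1$, and that $y_t$ involves only vectors $\xi_{t'}$ with $t'<t-2^{r(t)}$.

We say that $x$ *opens gate $t$* if every coordinate of $y_t(x)$ is nonzero and has the sign given by $\xi_t$. Otherwise $\langle\xi_t,y_t(x)\rangle\le(q-1)\|y_t(x)\|$. Also, $\|y_t(x_*)-\rho_t\xi_t\|\le\rho_t/(8q)$. Consequently,

$$G_t(x)\le F_t(x)-\rho_t/2\ \text{ if $x$ does not open gate $t$},\qquad G_t(x_*)\ge F_t(x_*)+\rho_t/4. \tag{15}$$

*Sub-functions.* For $1\le j\le m$, start from $t=j-1$ and apply $t\mapsto t-2^{r(t)}$ until $0$ is reached. This gives integers $0=t_0<t_1<\dots<t_p=j-1$. We call $t_1,\dots,t_p$ the gates of $j$. Let $k_t$ be the number of indices $j$ that have $t$ as a gate. For a small $\omega>0$, define

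$$h_{j,p+1}(x):=\begin{cases}-k_j\,\omega^jG_j(x)&\text{if }j<m,\\ \omega^m\|x-x_*\|&\text{if }j=m,\end{cases}$$

$$h_{j,l}:=\max\big\{\omega^{t_l}F_{t_l},\ \omega^{t_l}G_{t_l}+h_{j,l+1}\big\}\qquad(l=p,\dots,1), \tag{16}$$

$$f^j(x):=\max\{\|x\|-2,\ h_{j,1}(x)\}.$$

Each $f^j$ is convex, with at most $2N+2qp+2N\le6N$ pieces.

The function $h_{j,l+1}$ involves only powers $\omega^t$ with $t>t_l$. We can therefore fix $\omega$, depending only on $m$, such that

$$|h_{j,1}(x)|\le\frac{1+\|x\|}{10}\ \text{ for all }x,\qquad|h_{j,l+1}(x)|<\frac{\omega^{t_l}\rho_{t_l}}4\ \text{ for }\|x\|\le3,\ 1\le l\le p. \tag{17}$$

By (15) and (17), near $x_*$ we have $f^j=h_{j,1}$, and the second term attains each maximum in (16). All the $G_t$ then cancel in the sum, so $\sum_jf^j(x)=\omega^m\|x-x_*\|$ near $x_*$. By convexity, $x_*$ is the unique minimizer.

*Simulation.* Fix the random choices of the method. We run it on modified functions in rounds $k=1,\dots,m-1$. In round $k$, a call to $f^j$ with $j\le k$ is answered truthfully, which uses only $\xi_1,\dots,\xi_k$.

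For $j>k$, let $t_l$ be the first gate of $j$ with $t_l\ge k$. We answer as if $h_{j,l}$ were $\omega^{t_l}F_{t_l}$. Since $t_l-2^{r(t_l)}=t_{l-1}<k$, both $y_{t_l}$ and the modified function depend only on $\xi_1,\dots,\xi_{k-1}$.

In this run, the calls of round $k$ depend only on $\xi_1,\dots,\xi_{k-1}$. So a call to $f^j$ with $j>k$ opens gate $t_l$ with probability at most $2^{-q}$. If it does not, the modified and true functions coincide near the evaluation point $x$. For $\|x\|\le3$, this follows from (15) and (17). For $\|x\|>3$, both functions equal $\|x\|-2$ nearby.

Hence the simulated and true runs differ with probability at most $m(m-1)2^{-q}$. The simulated output is independent of $\xi_m$, so it equals $x_*$ with probability at most $2^{-q}$. The method succeeds with probability at most $m^22^{-q}\le1/m$. □

On this family, an exact method that evaluates all the sub-functions at each iteration makes at least $m^2$ calls in the worst case. One that skips a fixed fraction of them, as in the experiments of [1], still makes $\Omega(m^2)$ calls. By Corollary 1, Algorithm 1 makes $m\cdot\mathrm{polylog}(m)$ calls.

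## Concluding Remarks

For polyhedral sub-functions, an incremental method can remove all model errors at the solution while paying, up to a factor polynomial in $N$ and $\log M$, only for initializing and correcting the models. In the worst case no method based on full evaluations can do so.

These results concern oracle cost alone. Algorithm 1 keeps weights on a set of up to $(M+1)^{2N}$ vertices, and we have not tried to reduce the exponents in Theorem 1, so it is not meant for direct use. It remains open whether a nearly linear number of calls can be combined with polynomial work between calls. It is also open whether the second bound of Corollary 1 has an analogue when the solvers report only a value and a subgradient.
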